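# The Breakdown Value of the Deepest Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Aelst, Rousseeuw, Hubert and Struyf [19] extended regression depth to polynomial fits and stated that the deepest polynomial has breakdown value 1/3, whatever its degree $k$. We show that this fails for every $k\ge2$, and we find the correct values. Suppose that the data are sampled from a density whose conditional median is a polynomial of degree at most $k$. With one regressor, the addition breakdown value converges almost surely to $1/(4\lfloor k/2\rfloor+3)$. With $d$ regressors, its limit has exact order $k^{-(d+1)/2}$ for a fixed regressor distribution, and exact order $d^{-(k-1)/2}$ for a fixed degree and gaussian regressors. For one regressor we also find the worst case over datasets with distinct $x$-values. It tends to $2/((k+1)(k+2))$ for odd $k$, whereas for even $k$ one outlier can suffice when tied fits are averaged. The results for one regressor extend to a family of depths, whose last member restores the limit 1/3 at the model.

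## 1 Introduction

Let $Z_n=\{(x_i,y_i);\,i=1,\dots,n\}$ consist of $n$ observations, not necessarily distinct, with regressors $x_i\in\mathbb R^d$ and responses $y_i\in\mathbb R$. A fit $y=f(x)$ leaves residuals $r_i(f)=y_i-f(x_i)$. Our main interest is in fits from $\mathcal P_k$, the space of polynomials on $\mathbb R^d$ of degree at most $k$. We compare fits by the following version of the regression depth of Rousseeuw and Hubert [17].

**Definition 1.** *For $j\ge1$, the regression depth of order $j$ of a fit $f$ is*
$$\operatorname{rdepth}_j(f,Z_n)=\min_{q\in\mathcal P_j}\#\{i;\ q(x_i)\,r_i(f)\le0\}.\tag{1}$$

Adding a small constant to $q$ cannot increase the count, so we may require $q(x_i)\neq0$ for all $i$. Order $j=1$ is therefore the depth of a general function in Definition 3 of Van Aelst et al. [19]. Order $j=k$ is the linear regression depth obtained by treating the monomials as separate regressors, as Gao [6] does with Fourier terms. The intermediate orders connect the two.

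Van Aelst et al. recommend $j=1$. Their Theorem 3 states that for $d=1$, distinct $x_i$ and $n>3k$, the deepest polynomial has breakdown value at least $(n-3k)/(3n-3k)$. The proof asserts that the polynomials of depth at least $k+1$ form a bounded set. However, take $x_i=i$ for $i=1,\dots,9$, with any responses. For all large $\lambda$ the parabola $\lambda(x-3.5)(x-6.5)$ has residual signs $---+++---$, and hence depth 3.

So a polynomial can be deep merely because it oscillates. This raises the question studied here: how deep can a polynomial be when it is arbitrarily far from the data, and how much robustness is left? For linear fits the breakdown value has been studied in [17, 19], by Mizera [15] and by Zuo [20]. For polynomial fits with $j=1$ we know of no treatment after [19].

Section 2 expresses the limiting breakdown value, at a median regression model with a density, through a correlation between sign patterns. Section 3 treats one regressor and all orders $j\le k$. It gives the exact limits at the model and in the worst case. Section 4 treats several regressors with $j=1$. There we bound the limit in terms of the number of parameters, and show that for polynomials the bound has the right order, both in the degree and (for gaussian regressors) in the dimension.

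## 2 Definition and properties of the deepest fit

Let $V$ be a linear space of Borel functions on $\mathbb R^d$, of finite dimension $N\ge1$ and with an arbitrary norm. Assume that no nonzero member of $V$ vanishes at all the $x_i$. A fit is *elemental* if it is the only member of $V$ passing through some $N$ observations.

**Definition 2.** *The deepest regression $DR(Z_n)$ in $V$ is the average of the elemental fits with maximal $\operatorname{rdepth}_j$.*

This is the convention of [19]. Elemental fits attain the maximal depth over $V$. Indeed, given $f$, the fits $g$ for which every $r_i(g)$ is zero or has the sign of $r_i(f)$ form a nonempty polyhedron without lines. Its vertices are elemental and at least as deep as $f$.

Let $m^*$ be the least $m$ for which $DR(Z_{n+m})$ is unbounded as $Z_{n+m}$ ranges over the enlargements of $Z_n$ by $m$ points. The addition breakdown value is
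$$\varepsilon_n^*=\frac{m^*}{n+m^*}.$$

We say that a distribution $H$ of $(x,y)$, with $x$-marginal $G$, *follows the model* $V$ if

> (H) $H$ has a density, $\operatorname{med}(y\mid x)=f_0(x)$ for some $f_0\in V$, and $G(p=0)=0$ for every nonzero $p\in V$.

The last requirement is automatic for polynomials. Put
$$\delta_j(V,G)=\min_{p\in V\setminus\{0\}}\ \sup_{q\in\mathcal P_j}E_G[\operatorname{sign}p(x)\,\operatorname{sign}q(x)].\tag{2}$$
The minimum exists, because $p\mapsto\operatorname{sign}p$ is continuous from the unit sphere of $V$ into $L^1(G)$.

**Theorem 1.** *If $Z_n$ is a sample from a distribution satisfying (H), then almost surely*
$$\varepsilon_n^*\longrightarrow\varepsilon^*:=\frac{\delta_j(V,G)}{2+\delta_j(V,G)}.\tag{3}$$

(The proofs are collected in the Appendix.) The limit does not involve the error distribution. For $V=\mathcal P_k$ and $j=k$ we can take $q=p$ in (2), so $\varepsilon^*=1/3$ for all $k$ and $d$. Thus the degeneracy of the joint distribution of the monomials, which led [19] to prefer $j=1$, does not lower the breakdown value.

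The proof adapts the arguments of Donoho and Gasko [5] and of [19, Theorem 1] to a depth that does not vanish at infinity. For medians in metric spaces, Louvet and Paindaveine [12] give a lower bound based on the same gap between the maximal depth and the depth of remote points. Our main task is to evaluate (2).

## 3 Polynomials in one regressor

In this section $d=1$, $V=\mathcal P_k$ and $1\le j\le k$. Let $K\in\{k,k+1\}$ and $L\in\{k+1,k+2\}$ be the integers with the same parity as $j$, and put
$$\alpha=\frac{L-j}{2L},\qquad\beta=\frac{K-j}{2K}.$$

### 3.1 Depth of remote polynomials

**Proposition 1.** *(a) Every dataset, with or without ties, admits an $f\in\mathcal P_k$ with $\operatorname{rdepth}_j(f,Z_n)\ge\alpha n$.*

*Suppose next that $x_1<\dots<x_n$ and $n\ge k+1$.*

*(b) Fix $x_0>x_n$. For every sufficiently large $y_0$ there is an $f\in\mathcal P_k$ with $f(x_0)=y_0$ and $\operatorname{rdepth}_j(f,Z_n)\ge\beta n$.*

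*(c) The set $\{f\in\mathcal P_k;\ \operatorname{rdepth}_j(f,Z_n)>\beta n+k\}$ is bounded.*

The construction in (a) bisects overlapping groups of observations, as the catline of Hubert and Rousseeuw [9] does for $k=1$. It uses the ham sandwich argument of Stone and Tukey [18]. For $j=k$ we get $\alpha=1/(k+2)$, the bound of Amenta et al. [2] and Mizera [15].

By (b) and (c), the depth available at infinity is $\beta n$, up to an additive $k$. When $k-j$ is odd we have $\alpha=\beta$, so remote polynomials already attain the guarantee in (a).

### 3.2 Breakdown values

**Theorem 2.** *Suppose that $n\ge k+1$, the $x_i$ are distinct, and no member of $\mathcal P_k$ passes through $k+2$ observations. Then*
$$m^*\le\frac{jn}{2K}+\frac{k+3}2.\tag{4}$$
*For samples from a distribution satisfying (H), almost surely*
$$\varepsilon_n^*\longrightarrow\frac j{2K+j}.\tag{5}$$

For $j=1$ the limit is $1/(4\lfloor k/2\rfloor+3)$. By (4), the bound stated in [19] fails for *every* sufficiently large dataset in general position as soon as $k\ge2$. Outside the model the breakdown value can be smaller still.

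**Theorem 3.** *Suppose that $n\ge k+1$ and the $x_i$ are distinct.*

*(a) Let $k-j$ be even, and put $\gamma=2j/(k(k+j+2))$. Then $m^*\ge\gamma n-2k$ for all responses, and $m^*\le\gamma n+2k+3$ when $y_i=x_i^{k+1}$. Hence the smallest breakdown value over datasets with distinct $x_i$ converges to*
$$\frac{2j}{(k+2)(k+j)}.\tag{6}$$

*(b) Let $k-j$ be odd and $y_i=x_i^{k+1}$. Then $\varepsilon_n^*=1/(n+1)$.*

The proof of (b) only uses that the divided differences of order $k+1$ are positive, so the conclusion survives small perturbations of the data. It is the one result that depends on the averaging rule in Definition 2. For any other choice from the convex hull of the deepest fits, $2k+2$ outliers suffice in (b), and our other results are unchanged.

Table 1: Limiting breakdown value with one regressor, at the model and in the worst case.

| | $k=1$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
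| $j=1$, model | 1/3 | 1/7 | 1/7 | 1/11 | 1/11 | 1/15 |
| $j=1$, worst case | 1/3 | 0 | 1/10 | 0 | 1/21 | 0 |
| $j=2$, model | | 1/3 | 1/5 | 1/5 | 1/7 | 1/7 |
| $j=2$, worst case | | 1/4 | 0 | 1/9 | 0 | 1/16 |
| $j=k$, model | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| $j=k$, worst case | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |

Among the orders $j\le k$, the choice $j=k$ is the best in both respects.

**Example:** In [19] a deepest quadratic with $j=1$ is fitted to 25 windmill observations. The bound stated there would mean that breakdown requires at least ten outliers. By (4), six are enough for any 25 observations in general position. For 25 distinct points on the curve $y=x^3$, one is enough.

## 4 Several regressors

From now on $j=1$, so (2) measures how well the sign of a fit must correlate with some halfspace.

### 4.1 General linear families

One might hope to avoid the loss of robustness by replacing the polynomials with other functions. The next theorem rules this out under (H).

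**Theorem 4.** *There is an absolute constant $C$ such that, for $j=1$, every $d$, every $N$-dimensional space $V$ and every distribution satisfying (H),*
$$\varepsilon^*\le C\sqrt d\;N^{-1/2-1/(2d)}.\tag{7}$$

In particular, $\varepsilon^*$ can stay away from zero only if the number of parameters is at most proportional to the number of regressors.

The exponent in (7) is that of the normalized discrepancy of $N$ points with respect to halfspaces (Alexander [1], Matoušek [14]). Lopez and Soberón [11] have used discrepancy for a Tverberg problem about regression depth. In our setting the coloring cannot be chosen freely, since it must be the sign of a member of $V$. We obtain it from the Borsuk–Ulam theorem and an estimate of Gelfand numbers of the kind found in Carl, Kyrezi and Pajor [3].

### 4.2 Polynomial surfaces

For polynomials, (7) has the right order in each of the two directions.

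**Theorem 5.** *Let $j=1$ and $V=\mathcal P_k$ with $k\ge1$, and assume (H).*

*(a) There are positive constants $c(G)$ and $C(d)$, not depending on $k$, such that*
$$c(G)\,k^{-(d+1)/2}\le\varepsilon^*\le C(d)\,k^{-(d+1)/2}.$$

*(b) There are positive constants $c(k)$ and $C(k)$, not depending on $d$, such that for every nonsingular gaussian $G$,*
$$c(k)\,d^{-(k-1)/2}\le\varepsilon^*\le C(k)\,d^{-(k-1)/2}.$$

The deepest hyperplane has limit 1/3 in all dimensions [19, Theorem 1]. Part (b) shows that this is lost already for quadratic response surfaces, and that each further degree costs a factor of order $\sqrt d$.

## Appendix

**Proof of Theorem 1.** We first prove two lemmas. For $p\in V$ put
$$D(p)=\min_{q\in\mathcal P_j}\#\{i\le n;\ q(x_i)p(x_i)\le0\}.$$

**Lemma 1.** *(a) If $f_l\in V$ and $\|f_l\|\to\infty$, there is a nonzero $p\in V$ with $\operatorname{rdepth}_j(f_l,Z_n)\le D(p)$ for infinitely many $l$.*

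*(b) If $m$ added points can make $DR$ unbounded, there are an enlargement $Z_{n+m}$ and a nonzero $p\in V$ with $\max_{f\in V}\operatorname{rdepth}_j(f,Z_{n+m})\le D(p)+m$.*

*Proof.* Along a subsequence $f_l/\|f_l\|\to p\ne0$. Eventually $r_i(f_l)$ has the sign of $-p(x_i)$ whenever $p(x_i)\ne0$, which gives (a). In (b) the deepest fits of the enlarged datasets form an unbounded set. Apply (a), and note that $m$ points raise a depth by at most $m$. □

We will always contaminate by adding $m$ copies of one point $(x_0,y_0)$. By (1), a fit $f$ through this point satisfies
$$\operatorname{rdepth}_j(f,Z_{n+m})=\operatorname{rdepth}_j(f,Z_n)+m.\tag{8}$$

**Lemma 2.** *Suppose that no member of $V$ passes through more than $N$ points of $Z_n$, and that $x_0$ differs from all the $x_i$. Then every $g\in V$ with $g(x_0)\neq y_0$ has $\operatorname{rdepth}_j(g,Z_{n+m})\le(n+N)/2$.*

*Proof.* Take an affine function $q$ that vanishes at $x_0$ and at no $x_i$. On $Z_n$, the counts in (1) for $q$ and $-q$ add up to at most $n+N$. Choose the one with the smaller count, and add to it a small constant with the sign of $y_0-g(x_0)$. The count on $Z_n$ is unchanged, and the added points are not counted. □

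Write $\delta=\delta_j(V,G)$. As $p\in V$ and $q\in\mathcal P_j$ vary, the sets $\{pq\le0\}$ and $\{q(x)(y-f_0(x))\le0\}$ form Vapnik–Chervonenkis classes. Their empirical frequencies therefore converge uniformly, almost surely (Pollard [16, Chapter II]). For nonzero $p$ and $q$ their probabilities are $(1-E[\operatorname{sign}p\operatorname{sign}q])/2$ and $1/2$. Let $p^*$ attain the minimum in (2). Then almost surely
$$\operatorname{rdepth}_j(f_0,Z_n)=\frac n2+o(n),$$
and both $D(p^*)$ and $\max_{p\ne0}D(p)$ equal $n(1-\delta)/2+o(n)$.

Adding points cannot lower the depth of $f_0$. Hence Lemma 1(b) gives $m^*\ge n\delta/2-o(n)$.

For the converse, fix $x_0$ with $p^*(x_0)\ne0$. Almost surely $x_i\neq x_0$ and $p^*(x_i)\ne0$ for all $i$. Given the regressors, any $N+1$ responses have a joint density, so the hypothesis of Lemma 2 holds almost surely. For large $y_0$, the fit $y_0p^*/p^*(x_0)$ has depth $D(p^*)+m$ in $Z_{n+m}$, by (8). If this exceeds $(n+N)/2$, then every deepest fit passes through $(x_0,y_0)$, and so does their average. Letting $y_0\to\infty$ gives $m^*\le n\delta/2+o(n)$. Thus $m^*/n\to\delta/2$, which is (3). □

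**Proof of Proposition 1.** Order the data so that $x_1\le\dots\le x_n$. On any finite subset of $\mathbb R$, the nowhere vanishing sign patterns of $\mathcal P_j$ are exactly those with at most $j$ sign changes.

Say that $s\in[-1,1]^n$ *represents* $f$ if $s_i=\operatorname{sign}r_i(f)$ whenever $r_i(f)\neq0$. In that case, with $t_i=\operatorname{sign}q(x_i)\in\{-1,1\}$,
$$\#\{i;\ q(x_i)r_i(f)\le0\}\ge\frac12\Big(n-\sum_it_is_i\Big).\tag{9}$$

In the next two lemmas $M\ge j$ is an integer with the parity of $j$. Split $(0,n]$ into $M$ blocks of equal length. Call a measurable $\sigma:(0,n]\to[-1,1]$ *$M$-balanced* if its integral over the union of any two adjacent blocks is zero. This amounts to $M-1$ linear conditions.

**Lemma 3.** *Let $\sigma$ be $M$-balanced and $s_i=\int_{i-1}^i\sigma$. Then $|\sum_it_is_i|\le jn/M$ for every $t\in\{-1,1\}^n$ with at most $j$ sign changes.*

*Proof.* Put $T(v)=\int_0^v\sigma-\frac12\int_0^{n/M}\sigma$. Then $T(ln/M)=(-1)^lT(0)$ for $l=0,\dots,M$. Since $T$ is 1-Lipschitz and takes opposite values at the ends of each block, $|T|\le n/(2M)$. Summation by parts gives
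$$\sum_it_is_i=t_nT(n)-t_1T(0)+\sum_{i<n}(t_i-t_{i+1})T(i).$$
Each sign change contributes at most $n/M$ in absolute value, and so do the two boundary terms together. This settles the case of at most $j-1$ changes. With exactly $j$ changes we have $t_n=(-1)^jt_1$ and $T(n)=(-1)^jT(0)$, so the boundary terms cancel. □

**Lemma 4.** *Let $\mu$ be a probability measure on $\mathbb R$, and let $\sigma:\mathbb R\to\{-1,1\}$ have at most $M$ sign changes. Then some $t:\mathbb R\to\{-1,1\}$ with at most $j$ sign changes satisfies $\mu(t\ne\sigma)\le(M-j)/(2M)$.*

*Proof.* Split $\mathbb R$ into consecutive intervals $I_0,\dots,I_M$, possibly empty, carrying alternating signs that agree with $\sigma$. Arrange the sets $B_0=I_0\cup I_M$ and $B_l=I_l$ $(0<l<M)$ in a cycle. Its $M$ edges correspond to the $M$ alternations.

Put $h=(M-j)/2$, and reverse the signs on the $h$ sets $B_l,B_{l+2},\dots,B_{l+2h-2}$, with indices modulo $M$. This removes $2h$ alternations and leaves $j$. Averaged over $l$, the reversed mass is $h/M$. □

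*(a)* For $(c,p)$ in the unit sphere of $\mathbb R\times\mathcal P_k$ and $\lambda>0$, let $\sigma$ equal $\tanh(\lambda(cy_i-p(x_i)))$ on $(i-1,i]$. This is odd and continuous in $(c,p)$, and the sphere has dimension $k+1\ge L-1$. By the Borsuk–Ulam theorem, $\sigma$ is $L$-balanced for some $(c,p)$, and we may take $c\ge0$.

Let $\lambda\to\infty$ and pass to a convergent subsequence. We obtain $(c,p)\ne0$ with $c\geq 0$, and an $L$-balanced step function whose values $s_i$ equal $\operatorname{sign}(cy_i-p(x_i))$ whenever this is nonzero. If $c>0$, then $s$ represents $p/c$, and (9) and Lemma 3 finish the proof.

If $c=0$, then $p$ has at most $k$ zeros. Suppose that $\nu\geq 1$ observations have their regressor at a zero $\xi$. Consider the sum of $\operatorname{sign}(y_i-w)$ over them, where a zero may be replaced by any number in $[-1,1]$. As $w$ varies, these sums cover $[-\nu,\nu]$. Choose $w_\xi$ and the replacements so that the sum equals $\sum_{x_i=\xi}s_i$.

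Take $g\in\mathcal P_k$ with $g(\xi)=w_\xi$ at all these zeros. For large $\lambda$, the fit $g+\lambda p$ is represented by a vector with the same sum as $s$ over each group of tied $x_i$. The signs $t_i$ are constant on these groups, so (9) and Lemma 3 apply again.

*(b)* Let $\sigma$ alternate between $1$ and $-1$ on $K$ equal blocks. It is $K$-balanced, and its $K-1\le k$ jumps are at least 1 apart. For a jump inside $(i-1,i)$ place a root at $x_i$. For a jump at an integer $i$ place a root in $(x_i,x_{i+1})$.

Let $p$ be the monic polynomial with these roots, and let $g\in\mathcal P_k$ pass through the observations located at roots. For all large $\lambda$, the fit $g+\lambda p$ is represented by $s$ or by $-s$, where $s_i=\int_{i-1}^i\sigma$. Its depth is at least $\beta n$, by (9) and Lemma 3. Since $p(x_0)>0$, its value at $x_0$ can be any sufficiently large number.

*(c)* Let $p\in\mathcal P_k$ be nonzero. Apply Lemma 4 with $M=K$ to the right-continuous version of $\operatorname{sign}p$ and the empirical measure of the $x_i$. As $p$ has at most $k$ zeros,
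$$D(p)\le\beta n+k.\tag{10}$$
Now use Lemma 1(a). □

**Proof of Theorem 2.** Add $m$ copies of $(x_0,y_0)$, with $x_0>\max_i x_i$ and $y_0$ large. By Proposition 1(b) and (8), some fit through this point has depth at least $\beta n+m$. By Lemma 2, fits that miss it have depth at most $(n+k+1)/2$. So breakdown occurs once $m>jn/(2K)+(k+1)/2$, which proves (4).

Under (H) the hypotheses of (4) hold almost surely, so $\limsup\varepsilon_n^*\le j/(2K+j)$. Lemma 4 with $\mu=G$ and $M=K$ gives $\delta_j(\mathcal P_k,G)\ge1-2\beta=j/K$. Theorem 1 then gives the reverse inequality. □

**Proof of Theorem 3.** Let $x_1<\dots<x_n<x_0$. We first derive two bounds that hold for either parity. By Proposition 1(a), Lemma 1(b) and (10), breakdown with $m$ points requires
$$\alpha(n+m)\le\beta n+k+m.\tag{11}$$

Now let $y_i=x_i^{k+1}$, and add $m$ copies of $(x_0,y_0)$. Take any $g\in\mathcal P_k$ with $g(x_0)<y_0$. The polynomial $x^{k+1}-g(x)$ has at most $k+1$ zeros and is positive near $+\infty$. Let $\sigma$ be its right-continuous sign on $(-\infty,x_n]$, and put $\sigma=1$ on $(x_n,\infty)$. Then $\sigma$ has at most $k+1\le L$ sign changes, and it agrees with the residual signs of $g$ at all but $k+1$ points of $Z_{n+m}$. By Lemma 4, $g$ has depth at most $\alpha(n+m)+k+1$.

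In view of Proposition 1(b) and (8), all deepest fits therefore satisfy $f(x_0)\ge y_0$ for large $y_0$, provided that
$$\beta n+m>\alpha(n+m)+k+1.\tag{12}$$
So (12) implies breakdown.

*(a)* Here $K=k$ and $L=k+2$, so $(\alpha-\beta)/(1-\alpha)=\gamma$. Since $1-\alpha>1/2$, the two bounds follow from (11) and (12). Finally, $\gamma/(1+\gamma)$ equals (6).

*(b)* Here $\alpha=\beta$, so $m=2k+2$ satisfies (12). This proves the remark about other tie rules.

For the average, add the single point $(x_{n+1},y_{n+1})=(x_0,y_0)$. For large $y_0$, all divided differences of order $k+1$ of the enlarged data are positive. Let $f_J$ interpolate the points indexed by a set $J$ of size $k+1$. By Newton's formula, $r_i(f_J)$ has the sign of $\prod_{l\in J}(x_i-x_l)$.

Define
$$R(t_1,\dots,t_{n+1})=((-1)^jt_{n+1},t_1,\dots,t_n).$$
If $n+1\notin J$, then $R$ maps the residual signs of $f_J$ to those of $f_{J+1}$, because $(-1)^{k+1}=(-1)^j$.

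Moreover, $R$ permutes the vectors $t\in\{-1,1\}^{n+1}$ with at most $j$ sign changes. To see this, count the sign changes of $(t_1,\dots,t_{n+1},(-1)^jt_1)$. This number is invariant under $R$. It has the parity of $j$, so it is at most $j$ exactly when $t$ has at most $j$ changes.

Hence $f_J$ and $f_{J+1}$ have the same depth. Shifting repeatedly, we find a deepest elemental fit through the outlier. The elemental fits that miss the outlier belong to a finite set that does not depend on $y_0$, and at most $\binom{n+1}{k+1}$ fits are averaged. The value of $DR$ at $x_0$ thus tends to infinity with $y_0$. □

**Proof of Theorem 4.** Since $\varepsilon^*\le\delta_1/2$, it suffices to bound $\delta_1=\delta_1(V,G)$, and we may assume $N\ge4$. We use two published results.

* (Haussler [8].) A class of sets with Vapnik–Chervonenkis dimension $d$ has, for $0<\epsilon\le1$, an $\epsilon$-net of size at most $e(d+1)(2e/\epsilon)^d$ for the distance $G(A\triangle B)$.
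* (Carl and Pajor [4].) For every linear map $U$ from $\ell_1^M$ to a Hilbert space and every integer $\nu\ge1$, there is a subspace of codimension less than $\nu$ on which $U$ has norm at most $C_0\|U\|\sqrt{\log(1+M/\nu)/\nu}$. Here $C_0$ is absolute.

Let $\mathcal T$ consist of the functions $\pm\operatorname{sign}(x^{(d)}-\ell(x^{(1)},\dots,x^{(d-1)}))$ with $\ell$ affine, where superscripts denote coordinates. Since $G$ has a density, $\mathcal T$ is dense in $\{\operatorname{sign}q;\ 0\neq q\in\mathcal P_1\}$ for the norm of $L^2(G)$. The sets $\{x^{(d)}>\ell\}$ form a class of dimension $d$, and $\|t-t'\|_2^2=4G(t\ne t')$. So for $\rho\le2$ the class $\mathcal T$ has a $\rho$-net of size at most
$$2e(d+1)(8e/\rho^2)^d\le(16/\rho)^{2d}.$$
The last bound also holds for $2<\rho\le16$, when one element suffices.

Put $\rho_l=16(N/4)^{-1/(2d)}2^{-l}$ for $l\geq 0$, and choose $\rho_l$-nets $\mathcal T_l\subset\mathcal T$ of size at most $4^{dl}N/4$. Fix $J\ge1$. For $t\in\mathcal T_J$ put $\pi_Jt=t$, and let $\pi_{l-1}t$ be the point of $\mathcal T_{l-1}$ nearest to $\pi_lt$, with a fixed rule for ties.

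Define $U:\ell_1(\mathcal T_J)\to L^2(G)$ on the unit vectors by $Ue_t=t$. Then $U=U_0+\dots+U_J$, where $U_0e_t=\pi_0t$ and $U_le_t=\pi_lt-\pi_{l-1}t$. The rank of $U_0$ is at most $N/4$. For $l\ge1$, the map $U_l$ is a contraction into $\ell_1(\mathcal T_l)$ followed by a map of norm at most $\rho_{l-1}$.

Apply the Carl–Pajor inequality to these last maps with $\nu_l=\lceil N2^{-l-1}\rceil$. Pull the subspaces back, and intersect them with $\ker U_0$. We obtain a subspace $W$ of codimension at most $3N/4\le N-1$, on which the norm of $U$ is at most
$$\eta:=C_0\sum_{l\ge1}\rho_{l-1}\Big(\frac{3dl\,2^{l+1}}N\Big)^{1/2}\le C\sqrt d\,N^{-1/2-1/(2d)}.$$

For $p$ in the unit sphere of $V$ and $t\in\mathcal T_J$, put
$$b_t(p)=E[t\operatorname{sign}p],\qquad w_t(p)=\operatorname{sign}(b_t(p))\,(|b_t(p)|-\eta)_+.$$
The map $w$ is odd and continuous on a sphere of dimension $N-1$. By the Borsuk–Ulam theorem, $w=w(p)$ lies in $W$ for some $p$. If $w\ne0$, then
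$$\eta\|w\|_1<\sum_tw_tb_t=E[(Uw)\operatorname{sign}p]\le\|Uw\|_2\le\eta\|w\|_1,$$
which is impossible. So $w=0$, that is, $|b_t(p)|\le\eta$ for all $t\in\mathcal T_J$. Hence $\delta_1\le\eta+\rho_J$, and we let $J\to\infty$. □

**Proof of Theorem 5.** The upper bounds follow from (7), because $N=\binom{k+d}d$ is at least $k^d/d!$ and at least $d^k/k!$.

For the lower bounds, note that $\varepsilon^*\ge\delta_1/3$. Fix a nonzero $p\in\mathcal P_k$, and put $s=\operatorname{sign}p$ and $\Delta=\sup_{q\in\mathcal P_1}E[s\operatorname{sign}q]$. We must bound $\Delta$ from below.

The indicator of a halfspace is almost everywhere the average of $1$ and a function $\operatorname{sign}q$. Thus $|E[s\,\mathbf 1(u\cdot x>v)]|\le\Delta$ for all unit vectors $u$ and all $v$. Integrating over $v$ gives
$$|E[s(x)h(u\cdot x)]|\le\Delta\int|h'(v)|\,dv\tag{13}$$
for every $C^1$ function $h$ with integrable derivative and $h(-\infty)=0$.

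*(a)* We smooth $s$ and write the result as an integral of ridge functions. The Radon transform estimate that we use is a weighted form of one in Mao, Siegel and Xu [13]. Constants may depend on $G$ and $d$.

Choose a cube $Q$ with sides parallel to the axes and $G(Q)\ge1/2$, and put $g=s\mathbf 1_Q$. On each line parallel to an axis, $g$ agrees almost everywhere with a step function of variation at most $2k+2$. Therefore $\int|g(x+z)-g(x)|\,dx\le Ck|z|$.

Let $\chi$ be a smooth probability density supported in the unit ball. Put $r=\kappa/k$ with $0<\kappa\le1$, and let $\phi$ be the convolution of $g$ with $r^{-d}\chi(\cdot/r)$. Then $|\phi-g|\le2$ and $\int|\phi-g|\,dx\le C\kappa$. If $\psi$ is the density of $G$, then for every $B>0$,
$$E|\phi-g|\le CB\kappa+2G(\psi>B).$$
Choose first $B$ and then $\kappa$, depending only on $G$, to make this at most $1/4$. Then $E[s\phi]\ge1/4$.

Fourier inversion in polar coordinates gives
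$$\phi(x)=c_d\int_{S^{d-1}}h_u(u\cdot x)\,du,\qquad h_u(v)=\int_{\mathbb R}|\omega|^{d-1}\hat\phi(\omega u)e^{i\omega v}\,d\omega,$$
and $h_u$ vanishes at infinity. The function $F_u(\omega)=\omega|\omega|^{d-1}\hat\phi(\omega u)$ is $C^1$, and both it and its derivative decay rapidly. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\Big(\int|h_u'|\Big)^2\le\pi\int(1+v^2)|h_u'(v)|^2dv=C\int(|F_u|^2+|F_u'|^2)\,d\omega.$$
Integrating over $u$ and returning to cartesian coordinates, we find
$$\Big(\int_{S^{d-1}}\int|h_u'|\,dv\,du\Big)^2\le C\int_{\mathbb R^d}(1+|\xi|)^{d+1}\big(|\hat\phi|^2+|\nabla\hat\phi|^2\big)\,d\xi.$$
Now $\hat\phi(\xi)=\hat g(\xi)\hat\chi(r\xi)$, where $\hat\chi$ is a Schwartz function and $r\le1$. So the right side is at most
$$Cr^{-(d+1)}\int(1+|x|^2)g(x)^2dx\le C'k^{d+1}.$$
With (13) this yields $1/4\le C\Delta k^{(d+1)/2}$.

*(b)* By affine invariance we may take $G$ standard gaussian. The case $k=1$ is immediate, so let $k\ge2$. Constants now depend only on $k$, and by (a) we may assume that $d$ is large. Put $\tau=d^{-(k-1)/2}$ and $\Lambda=(\log d)^k$. We may also assume $\Delta\le\tau$, since otherwise there is nothing to prove.

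Let $He_r$ be the monic Hermite polynomials. Let $A_r$ be the symmetric $r$-linear form with $A_r(u,\dots,u)=E[s\,He_r(u\cdot x)]$ for unit vectors $u$. The component of degree $r$ in the Hermite expansion of $s$ has squared norm $\|A_r\|_F^2/r!$, where $\|\cdot\|_F$ is the Frobenius norm. Write $\|A_r\|$ for the supremum of $A_r$ over $r$-tuples of unit vectors. For $r\geq 1$ we have $\|A_r\|_F\le d^{(r-1)/2}\|A_r\|$, as well as the polarization identity
$$r!\,A_r(z_1,\dots,z_r)=2^{-r}\sum_{\epsilon\in\{-1,1\}^r}\epsilon_1\cdots\epsilon_r\,A_r(w_\epsilon,\dots,w_\epsilon),\qquad w_\epsilon=\sum_l\epsilon_lz_l.\tag{14}$$

*Step 1: $\|A_r\|\le C\Lambda\tau$ for $1\le r\le k$.* Let $\zeta:\mathbb R\to[0,1]$ be a fixed smooth function, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $h(v)=He_r(v)\zeta(v/\log d)$. Then $\int|h'|\le C\Lambda$, and
$$E|(He_r-h)(u\cdot x)|\le Ce^{-(\log d)^2/4}\le\tau.$$
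The claim follows from (13) and (14).

*Step 2: $\|A_k\|_F\ge c_0>0$.* We bound the weight of the low degrees as in Gotsman and Linial [7]. Normalize $p$ so that $Ep^2=1$. Gaussian hypercontractivity gives $Ep^4\le9^k$ (Janson [10, Chapter 5]), so $E[sp]=E|p|\ge3^{-k}$ by Hölder's inequality. Hence
$$\sum_{r=0}^k\|A_r\|_F^2/r!\ge9^{-k}.$$
But $|A_0|\le\tau$, and Step 1 gives $\|A_r\|_F\le C\Lambda d^{-1/2}$ for $1\le r<k$. These terms tend to zero, which proves the claim. From now on write $A=A_k$.

*Step 3: there are $d^k$ unit vectors $u_i$ with $|A(u_i,\dots,u_i)|\ge c\tau$ and $|u_i\cdot u_{i'}|\le d^{-1/4}$ for $i\ne i'$.* Suppose that fewer than $d^k$ have been chosen. Draw $z_1,\dots,z_{k-1}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and define the vector $a$ by $a\cdot z=A(z_1,\dots,z_{k-1},z)$. Then $E|a|^2=\tau^2\|A\|_F^2\ge c_0^2\tau^2$ and $|a|\le C\Lambda\tau$. Consequently
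$$P(|a|\ge c_0\tau/2)\ge c/\Lambda^2.$$

For a fixed vector $w$, Hoeffding's inequality gives $P(|z_l\cdot w|>d^{-1/3}|w|)\le2\exp(-d^{1/3}/2)$. Apply this to each $z_l$ and each chosen $u_i$. Conditionally on $z_2,\dots,z_{k-1}$, apply it also to $z_1$ and the vector representing $A(\cdot,z_2,\dots,z_{k-1},u_i)$, whose length is at most $C\Lambda\tau$. The total failure probability is at most $2kd^k\exp(-d^{1/3}/2)<c/\Lambda^2$.

So there is an outcome for which, with $z_k=a/|a|$,
$$A(z_1,\dots,z_k)\ge c_0\tau/2\quad\text{and}\quad|z_l\cdot u_i|\le C\Lambda d^{-1/3}\ \text{ for all }l\le k\text{ and all chosen }u_i.$$
By (14), some $w=w_\epsilon$ has $|A(w,\dots,w)|\ge c_0\tau/2$. We have $|w|\le k$, and Step 1 gives $|w|\ge c/\log d$. For large $d$ the vector $w/|w|$ can therefore be added to the list.

*Step 4: conclusion.* Choose a smooth compactly supported $h$, depending only on $k$, such that $\psi=h-He_k$ is orthogonal to $He_0,\dots,He_{4k-1}$ under the gaussian measure. This is possible because these polynomials define linearly independent functionals on the smooth compactly supported functions.

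Put $\psi_i=\psi(u_i\cdot x)$. Expanding $\psi$ in Hermite polynomials gives, for $i\ne i'$,
$$|E[\psi_i\psi_{i'}]|\le|u_i\cdot u_{i'}|^{4k}E\psi_1^2\le d^{-k}E\psi_1^2.$$
The Gram matrix of the $d^k$ functions $\psi_i$ thus has norm at most $2E\psi_1^2$. Since $Es^2=1$, it follows that $\sum_i(E[s\psi_i])^2\le2E\psi_1^2$. Hence $|E[s\psi_i]|\le Cd^{-k/2}$ for some $i$. For this $i$ and large $d$, (13) yields
$$\Delta\int|h'|\ \ge\ |A(u_i,\dots,u_i)|-|E[s\psi_i]|\ \ge\ c\tau-Cd^{-k/2}\ \ge\ c\tau/2.\qquad\square$$
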